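\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{theorem*}{Theorem}

\newcommand{\OP}{\mathsf{OP}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\title{Leximin Approximation: Matching the Single-Objective Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leximin-optimal solution to a problem with $n$ objectives is usually found by solving a sequence of single-objective programs.
How much accuracy must be lost when the solver for these programs is only approximate?
Hartman, Hassidim, Aumann and Segal-Halevi (2023) showed that a solver with multiplicative factor $\alpha$ and additive error $\epsilon$ yields an $\bigl(\frac{\alpha^2}{1-\alpha+\alpha^2},\frac{\epsilon}{1-\alpha+\alpha^2}\bigr)$-leximin-approximation. They asked whether the solver's own factors $(\alpha,\epsilon)$ are attainable in polynomial time.

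We show that they are, whenever the objective values are rationals of polynomial bit length.
For arbitrary real values, we obtain an $(\alpha-\delta,\epsilon)$-leximin-approximation with at most $2n+\log_2(1/\delta)$ calls to the solver.
For every fixed $\alpha<1$, this number of calls is optimal up to a constant factor among deterministic black-box algorithms, and no such algorithm can beat $(\alpha,\epsilon)$.
Our algorithm may call the solver on programs that turn out to be infeasible, and we prove that this is unavoidable: any constant improvement over $\frac{\alpha^2}{1-\alpha+\alpha^2}$ requires either $\Omega(n)$ infeasible calls or $2^{\Omega(n)}$ calls in total.
Conversely, for fixed $\delta$, the factor $\alpha-\delta$ is attainable with $2^{O(n)}$ calls, all of them feasible.
\end{abstract}

\section{Introduction}

When a decision affects $n$ people, the \emph{leximin} criterion ranks the alternatives by the utility of the worst-off person, breaks ties by the utility of the second worst-off, and continues in this way.
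A standard method for finding the best alternative is the Ordered Outcomes algorithm of Ogryczak and \'Sliwi\'nski~\cite{OS06}.
Its $t$-th iteration maximizes the sum of the $t$ smallest objective values, and the result serves as a lower bound, or \emph{threshold}, in all later iterations.

Hartman, Hassidim, Aumann and Segal-Halevi~\cite{HHAS23} defined leximin approximation with multiplicative and additive errors, and analyzed this algorithm when each iteration is carried out by an $(\alpha,\epsilon)$-approximate solver.
Their main theorem gives the factors
\[
\alpha_0=\frac{\alpha^2}{1-\alpha+\alpha^2},\qquad \epsilon_0=\frac{\epsilon}{1-\alpha+\alpha^2}.
\]
Thus a solver with factor $1/2$ yields the factor $1/3$, and for small $\alpha$ the factor is roughly squared.
They left two related questions open~\cite[Section~5]{HHAS23}: whether $(\alpha,\epsilon)$ can be reached in polynomial time, and, failing that, what the best attainable factors are.
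This paper answers both.

\paragraph{The Challenge}
The loss arises when a later solution exceeds an earlier threshold.
Take $\alpha=1/2$, $\epsilon=0$, and three solutions with utility vectors
\[
(1,3),\qquad (2,2),\qquad (2,5).
\]
In the first iteration the solver may return $(1,3)$, which sets the threshold to $1$.
The second iteration maximizes the sum of both utilities minus this threshold.
The optimum is $6$, so the solver may return $(2,2)$, whose value is $3$.
One of these three units is the \emph{slack} of the first utility above its threshold, and does nothing for the second person, who gets only $2/5$ of what $(2,5)$ offers.

A natural repair is to go back, raise the threshold, and solve again.
With many objectives, however, each repair may undo all the work done for later positions.
We shall see that a solver can force exponentially many such repairs.

\paragraph{Contributions}
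We give one main algorithm and two kinds of matching lower bounds.

First, we show that the loss can be removed.
Before fixing a threshold, our algorithm \emph{looks ahead}: it tries a threshold that is higher by the largest slack that the previous position could still have.
Whether this attempt succeeds or fails, the current position is settled with the factors $(\alpha,\epsilon)$, and is never revisited.
Only the last position needs a binary search.
This gives an $(\alpha-\delta,\epsilon)$-leximin-approximation with at most $2n+\log_2(1/\delta)$ calls (Theorem~\ref{th:main}), with no assumption on the feasible region.
For objective values of polynomial bit length, it gives exactly $(\alpha,\epsilon)$ in polynomial time (Corollary~\ref{cor:exact}).

Second, we show that this is optimal for deterministic black-box algorithms.
None of them beats $(\alpha,\epsilon)$ (Observation~\ref{obs:ceiling}), and for fixed $\alpha<1$ and small $\delta$, the number of calls needed for the factor $\alpha-\delta$ is $\Theta(n+\log(1/\delta))$ (Corollary~\ref{cor:theta}).

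Third, we explain where the factor $\alpha_0$ comes from.
The algorithm of~\cite{HHAS23} only solves programs that are known to be feasible, whereas a look-ahead program may be infeasible.
We prove that exceeding $\alpha_0$ by any constant requires $\Omega(n)$ infeasible calls or $2^{\Omega(n)}$ calls in total (Theorem~\ref{th:counter}).
For solvers that can only be run when a feasible solution is already at hand, we still obtain $(\alpha-\delta,\epsilon)$, with $2^{O(n)}$ calls for fixed $\alpha$ and $\delta$ (Theorem~\ref{th:feasible}).

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation and the solver model.
The algorithms appear in Section~\ref{sec:algo}, and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:future} lists open questions.
The longer proofs are outlined in the text and given in full in the appendices.

\subsection{Related Work}

The relevant literature concerns notions of leximin approximation, reductions from leximin to single-objective problems, and black-box multi-objective optimization.

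Additive notions of approximate leximin were introduced by Diana et al.~\cite{Diana21} and Henzinger et al.~\cite{HPRS22}.
We use the notion of~\cite{HHAS23}, which extends the $\epsilon$-tradeoff notion of~\cite{HPRS22} to multiplicative errors.
Abernethy, Schapire and Syed~\cite{ASS24} measure instead the coordinate-wise distance from the exact optimum. They show that this distance can stay large even when the solver's error is arbitrarily small.

The closest work is~\cite{HHAS23}, and we know of no later improvement of its factors for the same solver and the same notion.
Bounding the slack by the objective values of the solution itself is the central idea of its analysis, and both of our algorithms build on it.
The same authors later reduced leximin over lotteries to utilitarian optimization with no loss in the factor~\cite{HAHS25}.
That result concerns a different solver and a weaker notion: the output only has to be leximin-at-least as good as every utility vector scaled by $\alpha$.
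For $\alpha<1$, that notion accepts $(1,1)$ when $(1,M)$ is available, however large $M$ is, so it does not imply any factor in the sense studied here.
Their reduction performs a binary search on each threshold using a feasibility oracle.
Our final phase uses this idea too; the look-ahead step is what allows us to use it once rather than at every position.

Black-box algorithms that either return a solution meeting given bounds or report failure are standard in the approximation of Pareto sets; see Papadimitriou and Yannakakis~\cite{PY00}.
Diakonikolas and Yannakakis~\cite{DY09} prove upper and lower bounds for a routine that approximately optimizes one objective subject to a bound on another, which resembles our solver for $n=2$.
Our exponential lower bound combines two familiar devices: a resisting oracle~\cite{NY83}, and the simulation of a binary counter, as in lower bounds for iterative improvement methods (e.g.,~\cite{Fri09}).

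\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $\alpha\in(0,1]$, $\epsilon\ge0$, and $\beta=1-\alpha$.

\paragraph{Multi-objective optimization}
An instance consists of a nonempty set $S$ of solutions and objectives $f_1,\dots,f_n\colon S\to\mathbb R_{\ge0}$.
We write $V_1(x)\le\dots\le V_n(x)$ for the sorted objective values of $x$, and
\[
L_t(x)=V_1(x)+\dots+V_t(x)
\]
for their partial sums. By convention, $V_0(x)=L_0(x)=0$.

\paragraph{Leximin approximation}
Call $y\in S$ a \emph{$k$-rival} of $x$ if $V_i(y)\ge V_i(x)$ for all $i<k$.
In this case also $L_i(y)\ge L_i(x)$ for all $i<k$.
A solution $x$ is an \emph{$(\alpha,\epsilon)$-leximin-approximation} if
\[
\alpha V_k(y)\le V_k(x)+\epsilon\qquad\text{for every $k\in[n]$ and every $k$-rival $y$ of $x$.}
\]
This restates the definition in~\cite[Section~3.2]{HHAS23}.

\paragraph{The single-objective program}
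For real thresholds $Z_1,\dots,Z_t$, let
\[
S(Z_1,\dots,Z_t)=\{x\in S: L_\ell(x)\ge Z_\ell\text{ for all }\ell\in[t]\},
\]
and let $Z_0=0$. The program of \emph{level} $t\in[n]$ is
\begin{equation}\tag{P}\label{eq:P}
\max\quad L_t(x)-Z_{t-1}\qquad\text{s.t.}\quad x\in S(Z_1,\dots,Z_{t-1}).
\end{equation}
This is program (P2) of~\cite{HHAS23}, written with $Z_\ell=z_1+\dots+z_\ell$ and with the variable $z_t$ set to its best value given $x$.
By~\cite[Lemma~7]{HHAS23}, the feasible pairs $(x,z_t)$ of (P2) are exactly the projections of the feasible solutions of the linearized program (P3). Our results therefore apply to solvers for either program.

\paragraph{Approximate solvers}
An \emph{$(\alpha,\epsilon)$-solver} is a procedure $\OP(Z_1,\dots,Z_{t-1})$ that, whenever \eqref{eq:P} is feasible, returns some $x\in S(Z_1,\dots,Z_{t-1})$ with
\begin{equation}\label{eq:solver}
L_t(x)-Z_{t-1}\ \ge\ \alpha\bigl(L_t(y)-Z_{t-1}\bigr)-\epsilon\qquad\text{for all }y\in S(Z_1,\dots,Z_{t-1}).
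\end{equation}
If \eqref{eq:P} is infeasible, it returns $\bot$, and we say that the call is \emph{rejected}. Otherwise the call is \emph{accepted}.
Our algorithms are given $\alpha$ and $\epsilon$.

Infeasible inputs are not discussed in~\cite{HHAS23}, since they never occur there.
Any approximation algorithm for \eqref{eq:P} with a known time bound fits our convention, provided that solutions can be checked and evaluated: run it for that long, and report $\bot$ unless it has produced a solution satisfying the constraints.
What we do rely on is that the solver handles \emph{every} feasible instance of \eqref{eq:P}.
Solvers that need a feasible starting solution are treated in Section~\ref{sub:feasible}.

\section{Approximation Algorithm}\label{sec:algo}

\subsection{Preliminary: the role of slack}

The Ordered Outcomes algorithm sets $x\leftarrow\OP(Z_1,\dots,Z_{t-1})$ and $Z_t\leftarrow L_t(x)$ for $t=1,\dots,n$, and returns the last $x$.
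The result that we improve is the following.

\begin{theorem*}[{\cite[Theorem~9]{HHAS23}}]
With an $(\alpha,\epsilon)$-solver, the Ordered Outcomes algorithm returns an $(\alpha_0,\epsilon_0)$-leximin-approximation.
\end{theorem*}

The \emph{slack} of $x$ at position $t$ is $L_t(x)-Z_t$.
The next observation shows how it enters the error.

\begin{observation}\label{obs:slack}
Let $x$ be a solution returned by $\OP(Z_1,\dots,Z_{t-1})$, and let $s=L_{t-1}(x)-Z_{t-1}$.
Every $t$-rival $y$ of $x$ satisfies $\alpha V_t(y)\le V_t(x)+\epsilon+\beta s$.
\end{observation}
\begin{proof}
The rival $y$ is feasible for the same call, and its value there is at least $V_t(y)+s$.
The value of $x$ is $V_t(x)+s$. By \eqref{eq:solver}, $V_t(x)+s\ge\alpha(V_t(y)+s)-\epsilon$.
\end{proof}

\subsection{Using look-ahead calls}

Algorithm~\ref{alg:main} stores, along with each threshold $Z_t$, a number $g_t$ that bounds the slack at position $t$ of \emph{every} solution that may be returned later.
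In iteration $t$ it holds a solution of value $a_t$ to the program of level $t$.
Up to $g_{t-1}$ of this value might be due to slack, so it tries to demand $a_t+g_{t-1}$ instead.

\begin{algorithm}[t]
\caption{Ordered Outcomes with Look-Ahead (parameter: an integer $r\ge0$)}\label{alg:main}
\begin{algorithmic}[1]
\State $Z_0\gets0$;\quad $g_0\gets0$;\quad $x\gets\OP()$
\For{$t=1$ \textbf{to} $n-1$}
  \State $a_t\gets L_t(x)-Z_{t-1}$
  \State $x\gets\OP(Z_1,\dots,Z_{t-1},\,Z_{t-1}+a_t+g_{t-1})$ \Comment{look-ahead call, of level $t+1$}
  \If{$x\ne\bot$}
    \State $Z_t\gets Z_{t-1}+a_t+g_{t-1}$;\quad $g_t\gets(\beta a_t+\epsilon)/\alpha$
  \Else
    \State $Z_t\gets Z_{t-1}+a_t$;\quad $g_t\gets g_{t-1}$;\quad $x\gets\OP(Z_1,\dots,Z_t)$
  \EndIf
\EndFor
\State $T\gets Z_{n-1}$
\For{$i=1$ \textbf{to} $r$} \Comment{binary search on the last threshold}
  \State $x'\gets\OP(Z_1,\dots,Z_{n-2},\,T+2^{-i}g_{n-1})$
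  \If{$x'\ne\bot$}
    \State $T\gets T+2^{-i}g_{n-1}$;\quad $x\gets x'$
  \EndIf
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\OP$ be an $(\alpha,\epsilon)$-solver and $r\ge0$ an integer.
Algorithm~\ref{alg:main} makes at most $2n-2+r$ calls and returns an $(\alpha_r,\epsilon_r)$-leximin-approximation, where
\[
\alpha_r=\frac{\alpha^2}{\alpha+2^{-r}\beta^2},\qquad
\epsilon_r=\frac{\alpha+2^{-r}\beta}{\alpha+2^{-r}\beta^2}\cdot\epsilon .
\]
For $\delta\in(0,\alpha)$ and $r=\lceil\log_2(1/\delta)\rceil$, the output is an $(\alpha-\delta,\epsilon)$-leximin-approximation.
\end{theorem}

Since $\alpha+\beta^2=1-\alpha+\alpha^2$, the case $r=0$ gives exactly the factors of~\cite{HHAS23}.
Each additional call halves $1/\alpha_r-1/\alpha$, however many objectives there are.
For $\alpha=1/2$, for instance, $2n+8$ calls raise the factor from $1/3$ to more than $0.4997$.

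The theorem is proved in Appendix~\ref{app:main}; the idea is as follows.
We maintain that $\alpha g_t\le\beta V_t(w)+\epsilon$ for every solution $w$ that meets the first $t$ thresholds.
If the look-ahead call is accepted, then every such $w$ has $V_t(w)\ge a_t$, because the extra demand $g_{t-1}$ covers any slack at position $t-1$. The inequality then follows from the choice of $g_t$.
If the call is rejected, then the slack at position $t$ cannot exceed $g_{t-1}$, and the inequality is inherited from position $t-1$.
A $t$-rival of the output can exceed it at position $t$ by at most $g_t$, so all positions $t<n$ get the factors $(\alpha,\epsilon)$.
There is no program of level $n+1$ with which to look ahead from position $n$.
There we shrink the slack at position $n-1$ by binary search, and apply Observation~\ref{obs:slack}.

When the objective values are discrete, this last slack can be eliminated.

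\begin{corollary}\label{cor:exact}
Suppose that all objective values are at most $U$, and that any two distinct values of $L_{n-1}$ on $S$ differ by at least $\eta$, where $0<\eta\le U$ are given.
Then an $(\alpha,\epsilon)$-leximin-approximation can be found with at most $2n+\log_2\frac{U+\epsilon}{\alpha\eta}$ calls to an $(\alpha,\epsilon)$-solver.

In particular, if $\alpha,\epsilon$ are rational and all objective values are fractions with numerator and denominator at most $2^b$, then the reduction runs in time polynomial in $n$, $b$ and the bit lengths of $\alpha$ and $\epsilon$.
\end{corollary}

The proof is in Appendix~\ref{app:exact}. For integer objectives one can take $\eta=1$.

\subsection{Using a randomized solver}

As in~\cite[Section~4.3]{HHAS23}, a \emph{$p$-randomized} solver returns a feasible solution whenever one exists, but satisfies \eqref{eq:solver} only with probability at least $p$, independently in each call.
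Although we make more calls, we keep the success probability $p^n$ obtained there.

\begin{corollary}\label{cor:random}
With a $p$-randomized $(\alpha,\epsilon)$-solver, the guarantees of Theorem~\ref{th:main} hold with probability at least $p^n$.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{th:main} applies \eqref{eq:solver} to only $n$ calls: the unique accepted call of each level $t<n$, and the last accepted call of level $n$.
The thresholds of all calls of level $t$, and which of these calls are accepted, are determined by the instance and by the answers at lower levels.
So, conditioned on those answers, the relevant call of level $t$ satisfies \eqref{eq:solver} with probability at least $p$.
\end{proof}

\subsection{Using feasible calls only}\label{sub:feasible}

Suppose now that the solver can be run only when a feasible solution is already known.
The factors of~\cite{HHAS23} can still be improved, by the repair strategy mentioned in the introduction.
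Algorithm~\ref{alg:refine} settles positions $t+1,\dots,n$ recursively and then checks position $t$, using the partial sums of the candidate itself as thresholds.
If the check finds a significantly better solution, the recursion is repeated.

\begin{algorithm}[t]
\caption{$\Refine(Z_1,\dots,Z_{t-1})$ (parameter: $\delta\in(0,\alpha)$)}\label{alg:refine}
\begin{algorithmic}[1]
\State $w\gets\OP(Z_1,\dots,Z_{t-1})$
\Repeat
  \State $Z_t\gets L_t(w)$
  \State \textbf{if} $t<n$ \textbf{then} $x\gets\Refine(Z_1,\dots,Z_t)$ \textbf{else} $x\gets w$
  \State $w\gets\OP(L_1(x),\dots,L_{t-1}(x))$
\Until{$L_t(w)-L_t(x)\le\frac{\delta}{\alpha}\bigl(V_t(x)+\epsilon\bigr)$}
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:feasible}
Let $\OP$ be an $(\alpha,\epsilon)$-solver and $\delta\in(0,\alpha)$.
Then $\Refine()$ returns an $(\alpha-\delta,\epsilon)$-leximin-approximation after at most $3\lceil1/(\alpha\delta)\rceil^n$ calls.
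The constraints of every call after the first are satisfied by a previously returned solution.
\end{theorem}

The proof is in Appendix~\ref{app:feasible}.
The number of calls is polynomial in $1/\delta$ when $n$ is constant.
The next section shows that an exponential dependence on $n$ cannot be avoided.

\section{Lower Bounds}\label{sec:lower}

A \emph{black-box algorithm} is a deterministic algorithm that knows $n,\alpha,\epsilon$, learns about the instance only by calling $\OP$ and evaluating the returned solutions, and outputs one of these solutions.
All the algorithms above, including that of~\cite{HHAS23}, access the instance in this way.
Such an algorithm \emph{guarantees} $(\gamma,\epsilon')$ if it outputs a $(\gamma,\epsilon')$-leximin-approximation for every instance with $n$ objectives and every $(\alpha,\epsilon)$-solver.
In our hard instances, $S$ is a finite set of sorted vectors and $f_i$ is the $i$-th coordinate.

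\subsection{The best possible factors}

\begin{observation}\label{obs:ceiling}
If a black-box algorithm guarantees $(\gamma,\epsilon')$, then $\gamma\le\alpha$ and $\epsilon'/\gamma\ge\epsilon/\alpha$.
Hence every $(\alpha,\epsilon)$-leximin-approximation is also a $(\gamma,\epsilon')$-leximin-approximation.
\end{observation}
\begin{proof}
For $v\ge0$, let $S$ consist of $x=(0,\dots,0,v)$ and $y=(0,\dots,0,(v+\epsilon)/\alpha)$.
A feasible call has only non-positive thresholds, so $x$ satisfies \eqref{eq:solver} for every feasible call.
If the solver never returns another solution, the output is $x$.
Thus $\gamma(v+\epsilon)/\alpha\le v+\epsilon'$ for all $v\ge0$. Take $v\to\infty$ and $v=0$.
\end{proof}

For arbitrary real values, the factor $\alpha$ itself is not attainable with a bounded number of calls.
The halving per call in Theorem~\ref{th:main} is the optimal rate of convergence.

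\begin{theorem}\label{th:precision}
Let $\alpha<1$. If a black-box algorithm always makes at most $Q$ calls and guarantees $(\gamma,\epsilon')$ for some $\epsilon'\ge0$, then
\[
\gamma<\frac{\alpha}{1+2^{-Q-3}\beta^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:precision}, uses a chain of solutions in which only the last one is acceptable, and in which a call reveals no more than a comparison with the length of the chain.

\subsection{The need for infeasible calls}

For an integer $m\ge2$, let
\[
\gamma_m=\frac{\alpha^2}{1-\alpha+\alpha^2-\beta^{m+1}}.
\]
As $m$ grows, $\gamma_m$ decreases to $\alpha_0$.

\begin{theorem}\label{th:counter}
Let $\alpha<1$, $m\ge2$, $n\ge m+2$ and $\gamma>\gamma_m$.
Suppose that a black-box algorithm guarantees $(\gamma,\epsilon')$ for some $\epsilon'\ge0$, and always makes at most $Q$ calls, of which at most $F$ are rejected. Then
\[
F+\log_2Q\ \ge\ \Bigl\lfloor\frac{n-1}{m+1}\Bigr\rfloor .
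\]
\end{theorem}

Appendix~\ref{app:counter} contains the proof.
It splits the positions into blocks, each of which encodes one digit of a binary counter.
Every solution that the solver reveals is beaten by a factor of $1/\gamma_m$ at some position.
A call that exposes this defect is answered by a solution with a defect elsewhere, and advances the counter by at most one.
A rejected call disables at most one digit.
The algorithm cannot obtain an acceptable solution before the counter is full.

In particular, $\alpha_0$ is the best multiplicative factor that can be guaranteed for all $n$ with polynomially many calls, if all of them must be feasible.
Combining the two theorems also determines the complexity when rejected calls are allowed.

\begin{corollary}\label{cor:theta}
Fix $\alpha<1$. For $0<\delta<\alpha-\gamma_2$, the number of calls that a black-box algorithm needs in order to guarantee $(\alpha-\delta,\epsilon)$ is $\Theta(n+\log(1/\delta))$.
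\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:main}.
For the lower bound, clearly $Q\ge1$.
For $n\ge4$, Theorem~\ref{th:counter} with $m=2$ and $F=Q$ gives $2Q\ge\lfloor(n-1)/3\rfloor$.
Theorem~\ref{th:precision} gives $\delta>\alpha\beta^22^{-Q-4}$, that is, $Q>\log_2(\alpha\beta^2/\delta)-4$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

An approximate solver for \eqref{eq:P} yields a leximin approximation with the solver's own factors: exactly for discrete values, and up to an error that decays exponentially in the number of extra calls in general.
The weaker factor $\alpha_0$ is the price of making only polynomially many calls and never risking an infeasible one.

The hard instances of Theorem~\ref{th:counter} are not convex.
When $S$ is convex and the objectives are concave, an algorithm can mix returned solutions, and so certify further programs as feasible.
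Do polynomially many feasible calls then suffice to beat $\alpha_0$?
We also leave open whether the trade-off in Theorem~\ref{th:counter} holds for randomized algorithms that may err, and what the best coefficient of $n$ in Theorem~\ref{th:main} is.

\appendix

\section{Proofs Omitted From Section~\ref{sec:algo}}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $S_t=S(Z_1,\dots,Z_t)$ for the thresholds computed by Algorithm~\ref{alg:main}, and let $S_{-1}=S_0=S$.
These sets are nested.
The first lemma describes the first loop; ``iteration $0$'' refers to the initialization.

\begin{lemma}\label{lem:invariant}
For $0\le t\le n-1$, the following hold after iteration $t$:
\begin{enumerate}
\item[(a)] $g_t\ge0$, and $x$ is a solution returned by an accepted call $\OP(Z_1,\dots,Z_t)$;
\item[(b)] $L_t(w)\le Z_t+g_t$ for every $w\in S_{t-1}$;
\item[(c)] $\alpha g_t\le\beta V_t(w)+\epsilon$ for every $w\in S_t$.
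\end{enumerate}
\end{lemma}
\begin{proof}
The case $t=0$ is immediate. Let $t\ge1$ and assume the claim for $t-1$.
Let $\hat x\in S_{t-1}$ be the solution held at the start of iteration $t$.
Then $a_t=L_t(\hat x)-Z_{t-1}\ge V_t(\hat x)\ge0$, so $g_t\ge0$ in both branches.

\emph{Case 1: the look-ahead call is accepted.}
This call is $\OP(Z_1,\dots,Z_t)$, which gives (a).
For $w\in S_{t-1}$, inequality \eqref{eq:solver} for $\hat x$ gives
\[
L_t(w)\le Z_{t-1}+\frac{a_t+\epsilon}{\alpha}=Z_{t-1}+a_t+g_t\le Z_t+g_t,
\]
which is (b). For $w\in S_t$, part (b) for $t-1$ gives
\[
V_t(w)=L_t(w)-L_{t-1}(w)\ge Z_t-(Z_{t-1}+g_{t-1})=a_t .
\]
Hence $\alpha g_t=\beta a_t+\epsilon\le\beta V_t(w)+\epsilon$, which is (c).

\emph{Case 2: the look-ahead call is rejected.}
Now $Z_t=L_t(\hat x)$, so $\hat x\in S_t$ and the second call is accepted. This gives (a).
The rejection means that every $w\in S_{t-1}$ has
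\[
L_t(w)<Z_{t-1}+a_t+g_{t-1}=Z_t+g_t,
\]
which gives (b). For $w\in S_t$, part (c) for $t-1$ gives
\[
\alpha g_t=\alpha g_{t-1}\le\beta V_{t-1}(w)+\epsilon\le\beta V_t(w)+\epsilon. \qedhere
\]
\end{proof}

It follows that the thresholds alone settle all positions but the last.

\begin{lemma}\label{lem:early}
Let $x$ be any solution in $S_{n-1}$, let $k\in[n-1]$, and let $y$ be a $k$-rival of $x$. Then $\alpha V_k(y)\le V_k(x)+\epsilon$.
\end{lemma}
\begin{proof}
As $L_\ell(y)\ge L_\ell(x)\ge Z_\ell$ for $\ell<k$, we have $y\in S_{k-1}$.
By Lemma~\ref{lem:invariant}(b), $L_k(y)\le Z_k+g_k\le L_k(x)+g_k$.
Since $L_{k-1}(y)\ge L_{k-1}(x)$, this implies $V_k(y)\le V_k(x)+g_k$.
By Lemma~\ref{lem:invariant}(c),
\[
\alpha V_k(y)\le\alpha V_k(x)+\beta V_k(x)+\epsilon=V_k(x)+\epsilon. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:search}
When Algorithm~\ref{alg:main} ends, $x$ lies in $S_{n-1}$ and was returned by $\OP(Z_1,\dots,Z_{n-2},T)$. Moreover, $L_{n-1}(w)\le T+2^{-r}g_{n-1}$ for every $w\in S_{n-2}$.
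\end{lemma}
\begin{proof}
We show that the claim holds after $i$ steps of the second loop, with $i$ in place of $r$.
For $i=0$ it is Lemma~\ref{lem:invariant}(a,b).
If the call in step $i$ is accepted, then $x$ and $T$ are updated together and $T$ does not decrease, so $x\in S_{n-1}$. The new value of $T+2^{-i}g_{n-1}$ equals the previous upper bound.
If the call is rejected, then $x$ and $T$ are unchanged, and the rejection itself gives the new upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $g_0=0$, the look-ahead call in iteration $1$ is accepted.
So there are at most $1+1+2(n-2)+r=2n-2+r$ calls.

Let $x$ be the output. By Lemmas~\ref{lem:search} and~\ref{lem:invariant}(c),
\[
L_{n-1}(x)-T\le2^{-r}g_{n-1}\le\frac{2^{-r}}{\alpha}\bigl(\beta V_n(x)+\epsilon\bigr).
\]
Therefore every $k$-rival $y$ of $x$ satisfies
\[
\alpha V_k(y)\le V_k(x)+\epsilon+\frac{2^{-r}\beta}{\alpha}\bigl(\beta V_k(x)+\epsilon\bigr).
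\]
For $k=n$ this is Observation~\ref{obs:slack}, applied to the call that returned $x$. For $k<n$ it follows from Lemma~\ref{lem:early}.
Multiplying by $\alpha$, we get
\begin{equation}\label{eq:final}
\alpha^2V_k(y)\le(\alpha+2^{-r}\beta^2)\,V_k(x)+(\alpha+2^{-r}\beta)\,\epsilon,
\end{equation}
which is $\alpha_rV_k(y)\le V_k(x)+\epsilon_r$.

If $2^{-r}\le\delta$, the right-hand side of \eqref{eq:final} is at most $(\alpha+\delta)(V_k(x)+\epsilon)$.
As $\alpha^2/(\alpha+\delta)\ge\alpha-\delta$, we obtain $(\alpha-\delta)V_k(y)\le V_k(x)+\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Run Algorithm~\ref{alg:main} with $r=\lfloor\log_2\frac{U+\epsilon}{\alpha\eta}\rfloor+1$, and let $x$ be its output.
Make one more call, and return
\[
x^*=\OP(Z_1,\dots,Z_{n-2},L_{n-1}(x)).
\]
This call is accepted because $x$ is feasible for it, and $x^*\in S_{n-1}$.
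The total number of calls is at most $2n-1+r\le2n+\log_2\frac{U+\epsilon}{\alpha\eta}$.

By Lemma~\ref{lem:invariant}(c), $g_{n-1}\le(U+\epsilon)/\alpha$, so $2^{-r}g_{n-1}<\eta$.
By Lemma~\ref{lem:search},
\[
T\le L_{n-1}(x)\le L_{n-1}(x^*)<T+\eta .
\]
Hence $L_{n-1}(x^*)=L_{n-1}(x)$.
Observation~\ref{obs:slack} with $s=0$ now gives the factors $(\alpha,\epsilon)$ at position $n$, and Lemma~\ref{lem:early} gives them at all other positions.

For fractions with numerator and denominator at most $2^b$, each value of $L_{n-1}$ has denominator at most $2^{bn}$. So we may take $U=2^b$ and $\eta=2^{-2bn}$, and $r$ is polynomial.
All thresholds and all the $g_t$ are at most $nU+(U+\epsilon)/\alpha$.
They also have a common denominator of polynomial bit length: the product of $2^r$, the denominators of $\epsilon$ and of all objective values seen, and the $n$-th power of the numerator of $\alpha$.
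Thus all inputs to the solver have polynomial size and are computed in polynomial time. \qed

\subsection{Proof of Theorem~\ref{th:feasible}}\label{app:feasible}

Call $(Z_1,\dots,Z_t)$ \emph{tight} if $S(Z_1,\dots,Z_t)$ is nonempty and every $y$ in it satisfies
\[
\alpha\bigl(L_t(y)-Z_t\bigr)\le\beta V_t(y)+\epsilon .
\]
The empty tuple is tight.
The next lemma is a form of the slack estimate in~\cite[Appendix~B.3]{HHAS23} that allows thresholds to be raised.

\begin{lemma}\label{lem:tight}
Let $(Z_1,\dots,Z_{t-1})$ be tight, let $a$ be the value in \eqref{eq:P} of a solution returned by $\OP(Z_1,\dots,Z_{t-1})$, and let $Z_t\ge Z_{t-1}+a$.
If $S(Z_1,\dots,Z_t)$ is nonempty, then $(Z_1,\dots,Z_t)$ is tight, and $\alpha a\le V_t(y)+\epsilon$ for all $y\in S(Z_1,\dots,Z_t)$.
\end{lemma}
\begin{proof}
Let $y\in S(Z_1,\dots,Z_t)$ and $b=L_t(y)-Z_{t-1}$, so that $b\ge a$. By tightness,
\[
\alpha a\le\alpha b=\alpha V_t(y)+\alpha\bigl(L_{t-1}(y)-Z_{t-1}\bigr)\le\alpha V_t(y)+\beta V_{t-1}(y)+\epsilon\le V_t(y)+\epsilon .
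\]
By \eqref{eq:solver}, $a\ge\alpha b-\epsilon$. Hence
\[
\alpha\bigl(L_t(y)-Z_t\bigr)\le\alpha(b-a)\le\alpha\beta b+\alpha\epsilon\le\beta\bigl(V_t(y)+\epsilon\bigr)+\alpha\epsilon=\beta V_t(y)+\epsilon. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:feasible}]
Let $K=\lceil1/(\alpha\delta)\rceil\ge2$. We prove the following claim by downward induction on $t$.
\begin{quote}
On a tight input $(Z_1,\dots,Z_{t-1})$, $\Refine$ performs at most $K$ rounds of its loop. It returns some $x\in S(Z_1,\dots,Z_{t-1})$ such that $(\alpha-\delta)V_k(y)\le V_k(x)+\epsilon$ for all $k\ge t$ and all $k$-rivals $y$ of $x$.
\end{quote}
Write $S'=S(Z_1,\dots,Z_{t-1})$. Let $a\ge0$ be the value of the solution obtained in line~1, and let $\Delta=(\beta a+\epsilon)/\alpha$. By \eqref{eq:solver},
\begin{equation}\label{eq:range}
L_t(y)\le Z_{t-1}+a+\Delta\qquad\text{for all }y\in S'.
\end{equation}

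Consider a round that starts with $w\in S'$ and $L_t(w)\ge Z_{t-1}+a$, as the first round does.
By Lemma~\ref{lem:tight}, $(Z_1,\dots,Z_t)$ is tight.
So line~4 produces some $x\in S(Z_1,\dots,Z_t)$ that satisfies the required inequality at all positions $k>t$. This holds by induction if $t<n$, and trivially if $t=n$.
The same lemma gives $\alpha a\le V_t(x)+\epsilon$, and hence
\[
\alpha^2\Delta=\alpha\beta a+\alpha\epsilon\le V_t(x)+\epsilon.
\]
The call in line~5 is accepted because $x$ is feasible for it, and the new $w$ lies in $S'$ because $x$ does.

If the stopping test fails, then
\[
L_t(w)>L_t(x)+\frac{\delta}{\alpha}\cdot\alpha^2\Delta\ge Z_t+\alpha\delta\Delta .
\]
In particular, the next round also starts with $w\in S'$ and $L_t(w)\ge Z_{t-1}+a$.
After $K$ failures we would have $L_t(w)>Z_{t-1}+a+\Delta$, contradicting \eqref{eq:range}.
So there are at most $K$ rounds.

If the test succeeds, let $y$ be a $t$-rival of $x$.
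It is feasible for the call in line~5, with value at least $V_t(y)$. By \eqref{eq:solver} and the test,
\[
\alpha V_t(y)\le L_t(w)-L_{t-1}(x)+\epsilon\le\Bigl(1+\frac\delta\alpha\Bigr)\bigl(V_t(x)+\epsilon\bigr).
\]
Multiplying by $1-\delta/\alpha$ gives the required inequality at position $t$. This proves the claim, and the case $t=1$ gives the approximation guarantee.

Let $c_t$ be the largest number of solver calls made by $\Refine$ on a tight input of length $t-1$, and let $c_{n+1}=0$.
Then $c_t\le1+K(c_{t+1}+1)$. Since $K\ge2$, this gives $c_t+3\le K(c_{t+1}+3)$, so $c_1\le3K^n$.
Finally, the constraints in line~5 are satisfied by $x$, and those in line~1 of a recursive invocation are satisfied by the caller's $w$.
\end{proof}

\section{Proofs Omitted From Section~\ref{sec:lower}}

Both proofs construct $(\alpha,0)$-solvers, which are also $(\alpha,\epsilon)$-solvers for every $\epsilon\ge0$.
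For $\epsilon=0$, condition \eqref{eq:solver} reads
\begin{equation}\label{eq:valid}
L_t(x)-\beta Z_{t-1}\ge\alpha L_t(y)\qquad\text{for all }y\in S(Z_1,\dots,Z_{t-1}).
\end{equation}

\subsection{Proof of Theorem~\ref{th:precision}}\label{app:precision}

Let $N=2^{Q+1}$ and $\kappa=\beta^2/(2N)$.
Suppose for contradiction that $\gamma\ge\alpha/(1+2^{-Q-3}\beta^2)=\alpha/(1+\kappa/2)$.

\paragraph{The instances}
For $0\le i\le N$, let $p_i=\alpha+i\beta/N$ and $v_i=2+i\kappa-p_i$.
Then $\alpha\le p_i\le1\le v_i<2$. Define the sorted vectors
\[
x^i=(0,\dots,0,\,p_i,\,v_i),\qquad y^i=\Bigl(0,\dots,0,\,p_i,\,\frac{v_i+\kappa}{\alpha}\Bigr).
\]
For $\theta\in\{0,\dots,N\}$, let $S^\theta=\{x^i:i\le\theta\}\cup\{y^i:i<\theta\}$.

The vectors $x^i$ and $y^i$ agree before position $n$, and $v_i<2$ implies
\[
\gamma V_n(y^i)\ge\frac{v_i+\kappa}{1+\kappa/2}>v_i=V_n(x^i).
\]
After multiplying all vectors by a sufficiently large constant, the difference exceeds $\epsilon'$ for every $i$.
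Then, for $i<\theta$, the solution $x^i$ is not a $(\gamma,\epsilon')$-leximin-approximation in $S^\theta$.
Condition \eqref{eq:valid} is invariant under scaling of vectors and thresholds, so we continue in the original units.

\paragraph{The solver}
A call with $Z_\ell>0$ for some $\ell\le n-2$ is rejected.
Any other call of level at most $n-1$ is answered by $x^0$.
This satisfies \eqref{eq:valid}, since $Z_{t-1}\le0$ and $p_0=\alpha\ge\alpha p_j$ for all $j$.

For any other call of level $n$, let $i$ be the least index with $p_i\ge Z_{n-1}$, or $i=N+1$ if there is none.
If $\theta<i$, the call is infeasible and is rejected.
If $\theta=i$, the answer is $x^i$, the only feasible solution.
If $\theta>i$, the answer is $x^{i+1}$.
To check \eqref{eq:valid} in the last case, note that
\[
\alpha L_n(x^j)\le\alpha L_n(y^j)=2+(j+1)\kappa-\beta p_j .
\]
The right-hand side decreases in $j$, because $\beta(p_{j+1}-p_j)=2\kappa$.
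Every feasible solution $y$ has an index $j\ge i$, so
\[
\alpha L_n(y)\le2+(i+1)\kappa-\beta p_i\le L_n(x^{i+1})-\beta Z_{n-1}.
\]

\paragraph{Counting}
If $M$ values of $\theta$ are consistent with the answers so far, then at least $(M-1)/2$ of them lead to the same answer to the next call.
Along such answers, $M+1$ shrinks by a factor of at most $2$ per call.
Initially $M+1>2^{Q+1}$, so after at most $Q$ calls we still have $M\ge2$.
Hence two values $\theta<\theta'$ produce the same run.
Its output was returned by the solver for $S^\theta$, so it is some $x^i$ with $i\le\theta<\theta'$.
This output is not a $(\gamma,\epsilon')$-leximin-approximation in $S^{\theta'}$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:counter}}\label{app:counter}

Let
\[
d=\Bigl\lfloor\frac{n-1}{m+1}\Bigr\rfloor,\qquad
\sigma=\beta+\dots+\beta^{m-1}=\frac{\beta-\beta^m}{\alpha},\qquad
R=\frac{1+\beta\sigma}{\alpha}=\frac1{\gamma_m}.
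\]
Then $\gamma R>1$ and $1+\sigma\le1/\alpha\le R$.

\paragraph{The blocks}
Define three sorted vectors of length $m+1$, with entries in $[\alpha,2R]$:
\[
\begin{array}{rccccccl}
A=(&1-\beta,&1-\beta^2,&\dots,&1-\beta^{m-1},&1+\sigma,&2R-1&),\\
B=(&1,&1,&\dots,&1,&1,&2R-1&),\\
C=(&1,&1,&\dots,&1,&R,&R&).
\end{array}
\]
The blocks $A$ and $C$ will represent the digits $0$ and $1$, and $B$ will represent a digit that is about to change.
Let $\lambda_i(X)$ be the sum of the first $i$ entries of $X$.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] $\lambda_i(A)\le\lambda_i(B)\le\lambda_i(C)$ for all $i$, with equality for $i=m+1$.
\item[(b)] $\lambda_i(X)-\beta\lambda_{i-1}(X)\ge\alpha\lambda_i(C)$ for all $X\in\{A,B,C\}$ and $i\in[m+1]$ with $(X,i)\ne(B,m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i<m$ we have $\lambda_i(A)=i-(\beta+\dots+\beta^i)$ and $\lambda_i(B)=\lambda_i(C)=i$.
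Next, $\lambda_m(A)=\lambda_m(B)=m$ and $\lambda_m(C)=m-1+R$.
All three totals are $m-1+2R$. This proves (a).

Part (b) is clear whenever $\lambda_i(X)=\lambda_i(C)$, since $\lambda_{i-1}(X)\le\lambda_i(X)$.
This leaves $X=A$ with $i\le m$. For $i<m$, the left-hand side is
\[
i-(\beta+\dots+\beta^i)-\beta(i-1)+(\beta^2+\dots+\beta^i)=\alpha i=\alpha\lambda_i(C).
\]
For $i=m$, it is $m-\beta(m-1-\sigma)=\alpha(m-1)+1+\beta\sigma=\alpha\lambda_m(C)$.
\end{proof}

\paragraph{The vectors}
Fix $D\ge2R/\alpha$ so large that $(\gamma R-1)D>\epsilon'$.
For a word $u\in\{A,B,C\}^d$, define by concatenation
\begin{align*}
\lo(u)&=(0,\dots,0,\ Du_1,\ D^2u_2,\ \dots,\ D^du_d,\ D^{d+1}),\\
\hi(u)&=(0,\dots,0,\ Du_1,\ D^2u_2,\ \dots,\ D^du_d,\ RD^{d+1}),
\end{align*}
with $n-1-d(m+1)$ leading zeros. By the choice of $D$, these vectors are sorted.
Let $\mathcal U$ be the set of all of them, and let $M_t=\max_{w\in\mathcal U}L_t(w)$.

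Write $\langle j,i\rangle$ for the position of the $i$-th entry of block $j$.
The three letters have equal totals, so for $w\in\{\lo(u),\hi(u)\}$ and $t=\langle j,i\rangle$ we have
\begin{equation}\label{eq:product}
L_t(w)=P_j+D^j\lambda_i(u_j),\qquad L_{t-1}(w)=P_j+D^j\lambda_{i-1}(u_j),
\end{equation}
where $P_j$ does not depend on $u$.
Thus a constraint at a position in block $j$ depends only on the letter $u_j$. By Lemma~\ref{lem:blocks}(a), $M_t=P_j+D^j\lambda_i(C)$.

Call $w\in\mathcal U$ \emph{safe at $t$} if $L_t(w)-\beta L_{t-1}(w)\ge\alpha M_t$.

\begin{lemma}\label{lem:safe}
\begin{enumerate}
\item[(a)] If $w$ is safe at $t$ and satisfies the constraints of a call of level $t$, then $w$ is a valid answer to that call in every instance $S$ with $w\in S\subseteq\mathcal U$.
\item[(b)] If $u\in\{A,C\}^d$, then $\lo(u)$ is safe at every $t\ne n$.
\item[(c)] If the word $b$ has exactly one letter $B$, in block $j$, then $\hi(b)$ is safe at every $t\ne\langle j,m\rangle$.
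\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:valid}, as $Z_{t-1}\le L_{t-1}(w)$.
For (b) and (c), safety at the leading zeros is trivial, and safety inside the blocks follows from \eqref{eq:product} and Lemma~\ref{lem:blocks}(b).
Finally, $\hi(b)$ is safe at $n$ because $L_n(\hi(b))=M_n$.
\end{proof}

\paragraph{The counter}
An adversary maintains words $u^0,\dots,u^q\in\{A,C\}^d$, words $b^0,\dots,b^{q-1}$ with exactly one $B$ each, and a set of \emph{frozen} blocks, in all of which $u^q$ has the letter $A$.
Initially $q=0$, $u^0=A\cdots A$, and no block is frozen.

To \emph{increment}, the adversary takes the last unfrozen block $j_q$ in which $u^q$ has the letter $A$. If there is none, it is \emph{stuck}. Otherwise:
\begin{itemize}
\item $b^q$ is obtained from $u^q$ by writing $B$ in block $j_q$;
\item $u^{q+1}$ is obtained from $u^q$ by writing $C$ in block $j_q$ and $A$ in all later blocks;
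\item $q$ is increased by one.
\end{itemize}
Both new words have $A$ in every frozen block.

The \emph{visible} solutions are $\lo(u^i)$ for $i\le q$ and $\hi(b^i)$ for $i<q$.
The \emph{current instance} consists of the visible solutions together with $\hi(u^i)$ for $i\le q$.

\begin{lemma}\label{lem:bad}
No visible solution is a $(\gamma,\epsilon')$-leximin-approximation in the current instance.
\end{lemma}
\begin{proof}
The vector $\hi(u^i)$ agrees with $\lo(u^i)$ before position $n$, and is $R$ times larger there.
The vector $\lo(u^{i+1})$ agrees with $\hi(b^i)$ before position $\langle j_i,m\rangle$, and is $R$ times larger there.
In both cases the smaller entry $v$ is at least $D$, so $\gamma Rv>v+\epsilon'$.
\end{proof}

\paragraph{The answers}
A repeated call receives its earlier answer.
For a new call of level $t$, the adversary applies the first of the following rules that fits.
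\begin{enumerate}
\item Some visible $\lo(u^i)$ satisfies the constraints.
If $t\ne n$, return it.
If $t=n$, return $\hi(b^i)$, after incrementing in case $i=q$.
\item Some visible $\hi(b^i)$ satisfies the constraints.
If $t\ne\langle j_i,m\rangle$, return it.
Otherwise return $\lo(u^{i+1})$.
\item No visible solution satisfies the constraints.
Reject the call, and choose a position $\ell<t$ with $L_\ell(\lo(u^q))<Z_\ell$.
If $\ell$ lies in a block where $u^q$ has the letter $A$, freeze that block.
\end{enumerate}

\begin{lemma}\label{lem:consistent}
After every answered call, there is an $(\alpha,0)$-solver for the current instance that agrees with all answers given so far.
\end{lemma}
\begin{proof}
Calls that have not been made can be answered exactly, so it suffices to check those that have been made.

By Lemma~\ref{lem:safe}(b,c), every returned solution is safe at the level of its call.
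It also satisfies the constraints of the call.
Indeed, in rule~1, $L_\ell(\hi(b^i))\ge L_\ell(\lo(u^i))$ for all $\ell<n$, by \eqref{eq:product} and Lemma~\ref{lem:blocks}(a).
In rule~2, $\lo(u^{i+1})$ agrees with $\hi(b^i)$ before position $\langle j_i,m\rangle$.
By Lemma~\ref{lem:safe}(a), these answers are valid, and remain valid as the instance grows.

Now consider a call that was rejected when the latest word was $u^p$, and let $\ell$ be the chosen position.
All solutions visible at that time violate its constraints.
So do the solutions $\hi(u^i)$ with $i\le p$, since constraints never involve position $n$.
It remains to consider solutions added later.
If $\ell$ is among the leading zeros, or lies in a block where $u^p$ has $C$, then $M_\ell=L_\ell(\lo(u^p))<Z_\ell$, so every vector in $\mathcal U$ violates this constraint.
Otherwise the block of $\ell$ was frozen, and all later words have $A$ there.
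By \eqref{eq:product}, every later solution $w$ then has $L_\ell(w)=L_\ell(\lo(u^p))<Z_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
Run the algorithm against the adversary.
By Lemma~\ref{lem:consistent}, the answers given before any call come from a genuine instance and solver. The bounds $Q$ and $F$ therefore apply to this run.
If the adversary never got stuck, the algorithm would stop and output a visible solution, contradicting Lemma~\ref{lem:bad}.
So the adversary gets stuck at some call. Before that call, at most $Q-1$ calls were answered and at most $F$ were rejected.

Read the unfrozen blocks of $u^q$ as a binary number, with $A=0$, $C=1$, and the last block least significant.
This number is initially $0$.
An increment increases it by exactly one.
Freezing a block deletes a digit $0$, which cannot increase it.
Each call causes at most one increment, so the number is at most $Q-1$ when the adversary gets stuck.
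At that moment there are at least $d-F$ unfrozen blocks, and all of them hold the digit $1$.
Hence $Q-1\ge2^{d-F}-1$, that is, $F+\log_2Q\ge d$.
\end{proof}

\end{document}
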